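\documentclass[letterpaper]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\relu}{\mathrm{ReLU}}

\title{Inverting Deep Generative Models,\\ One Neuron at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Lei, Jalal, Dhillon and Dimakis that a Gaussian ReLU
generator of any depth, with layers expanding by a factor of $2.1$, can be inverted
exactly by solving linear equations. The known proof combines Hoeffding's inequality
with the almost sure invertibility of Gaussian submatrices. We replace both by one
short induction that looks at a single neuron. The induction also covers quantized
weights, for which almost sure invertibility is false.

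For noisy observations, we prove their $\ell_\infty$ bound for Gaussian networks
without any singular value estimate. This lowers the required expansion from $5$ to
$2.1$ and removes the restriction on the noise level.
\end{abstract}

\section{Introduction}

When a generative model $G$ serves as a signal prior \cite{bora}, a basic task is to
recover a latent code $z^*\in\R^k$ from $x=G(z^*)$, or from a noisy version
$x=G(z^*)+e$. Lei, Jalal, Dhillon and Dimakis \cite{lei} showed that this is NP-hard for
general ReLU networks. Their main theorem \cite[Theorem 3]{lei} says that it is easy
for random ones: with Gaussian weights and expansion $2.1$, layer-wise Gaussian
elimination finds $z^*$ with probability $1-e^{-\Omega(k)}$.

Their proof, which is the simplest we know of, treats a layer in three steps. The
number of active neurons is binomial. By Hoeffding's inequality it is at least the
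input dimension. Finally, square Gaussian matrices are almost surely invertible, a
fact that has to be applied to every choice of rows because the active rows are
selected by the matrix itself.

Later work went in other directions. Aberdam, Simon and Elad \cite{aberdam} exploit
sparse hidden layers; they take the numbers of active neurons as hypotheses and keep
the generic rank step. Daskalakis, Rohatgi and Zampetakis \cite{drz} treat gradient
methods at constant expansion through a uniform concentration theorem. Recovering all
codes with the same weights is a different problem. A Gaussian layer is typically not
injective at expansion $2.1$ \cite{puthawala}, and the threshold lies between $4$ and
$7$ \cite{xie}. The injectivity in \cite[Lemma 1]{lei} must therefore be read at one
input, fixed before the weights are drawn, as it is in their theorem and in ours.

\medskip
\noindent\textbf{Our Contributions:}
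For the realizable case we prove the main theorem of \cite{lei} with the same
algorithm, expansion and success probability, at every depth
(Theorem~\ref{thm:exact}). We track only the number of unknowns that remain, which each
neuron lowers by one with probability $1/2$. The three steps above then become one
induction, whose only computation is $\frac12(1+\frac{10}{11})=\frac{21}{22}$. The
earlier proof is already short once its tools are granted, and the simplification is
that those tools disappear. We use no binomial law, concentration inequality or theorem
on random matrices. The entire proof is Appendix~\ref{app:exact}.

The noisy case is independent of this. For completeness we include the conditional
$\ell_\infty$ bound \cite[Theorem 4]{lei}, by a condensed form of the original argument
(Theorem~\ref{thm:margin}). Its Gaussian version \cite[Corollary 1]{lei} was derived
from the singular value theorem of Rudelson and Vershynin \cite{rv} and estimates on the
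sizes of the hidden activations. We obtain a stronger statement from least squares and
a sign symmetry (Theorem~\ref{thm:gauss}).

The ingredients are classical. Our induction has the shape of the recursion of
Schl\"afli, Wendel \cite{wendel} and Cover \cite{cover}. Exposing rows one by one is
standard in rank problems \cite{komlos}, and the exponential weight is Chernoff's
device \cite{chernoff}. Sign flipping goes back at least to \cite{wendel}, and Hanin and
Nica \cite{hanin} use it for ReLU networks. The binomial mixture of chi-squared laws in
Lemma~\ref{lem:stable} is familiar from the intrinsic volumes of random cones
\cite{mccoy,hug,godland}.

\section{Setup}

The generator is $G=\phi_d\circ\cdots\circ\phi_1$, where
\[
\phi_i(a)=\relu(W_ia+b_i),\qquad W_i\in\R^{n_i\times n_{i-1}},\qquad n_0=k,
\]
and $\relu(t)=\max\{t,0\}$ acts on each coordinate. Put $z_0=z^*$ and
$z_i=\phi_i(z_{i-1})$. When discussing one layer we drop its index and take
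$W\in\R^{n\times k}$. Then $w_j^\top$ is the $j$-th row of $W$, $b_j$ is the $j$-th
bias, and $W_I$ consists of the rows in $I\subseteq[n]$. Neuron $j$ is \emph{active} at
$a$ if $w_j^\top a+b_j>0$.

\section{Invertibility in the Realizable Case}

Here $x=G(z^*)$. We state the results first and give the proofs in the Appendix.

\subsection{Inverting One Layer}

If $y=\phi(a)$, then $u=a$ solves the linear system
\begin{equation}\label{eq:lin}
w_j^\top u=y_j-b_j\qquad\text{for all $j$ with $y_j>0$}.
\end{equation}
We solve it by Gaussian elimination and set any free variables to zero.
\emph{Layer-wise elimination} starts from $y=x$ and does this for layers
$d,d-1,\dots,1$, using each solution as the next $y$. It takes
$O(\sum_i n_in_{i-1}^2)$ arithmetic operations.

\subsection{Inverting an Expansive Random Network}

\begin{assumption}\label{as:main}
All weights and biases are independent. For each $i$, the entries of $W_i$ are i.i.d.\
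centered Gaussians of positive variance, the biases have symmetric laws, and
$n_i\ge 2.1\,n_{i-1}$.
\end{assumption}

This includes zero biases, and also the convention of \cite{lei} in which the bias is
one more column of the weight matrix. Define
\[
\rho=\frac{11}{10}\Big(\frac{21}{22}\Big)^{2.1}.
\]
We have $\rho<1$ because $(1+\frac1{10})^{10}<(1+\frac1{21})^{21}$.

\begin{theorem}[Exact Recovery; Theorem 3 of \cite{lei}]\label{thm:exact}
Under Assumption~\ref{as:main}, for every depth $d$ and every $z^*\in\R^k$, layer-wise
elimination recovers $z^*$ from $G(z^*)$ in polynomial time with probability at least
\[
1-\frac{\rho^k}{1-\rho^k}=1-e^{-\Omega(k)}.
\]
\end{theorem}

In the proof, each remaining unknown multiplies the bound on the failure probability by
$11/10$, and each remaining neuron multiplies it by $21/22$. Numerically
$\rho<e^{-1/420}$, so nothing is lost against the bound $e^{-k/420}$ that Hoeffding's
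inequality gives for one layer at expansion $2.1$.

\begin{remark}[Quantized Weights]\label{rem:discrete}
The same proof gives success probability $1-e^{-\Omega(k)}$ for independent symmetric
weights with no atom heavier than $\eta$, at any expansion $c_0$ with
$c_0(\frac12-\eta)>1$. Thus every $c_0>2$ suffices for continuous weights, and
$c_0=2.1$ suffices for weights uniform on a symmetric set of $64$ values.
\end{remark}

\section{Invertibility in the Noisy Case}

Now $x=G(z^*)+e$ with $\|e\|_\infty\le\epsilon$. As in \cite{lei}, the biases are zero in
this part.

\subsection{$\ell_\infty$ Error Bound under a Margin Condition}

Fix $c>0$ and put $\epsilon_i=(2/c)^{d-i}\epsilon$. The \emph{layer-wise LP} starts
from $\hat z_d=x$. For $i=d,\dots,1$ it sets $y=\hat z_i$ and takes as $\hat z_{i-1}$ any
solution $u$ of the following constraints on the rows of $W_i$:
\begin{equation}\label{eq:lp}
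w_j^\top u\le y_j+\epsilon_i\quad\text{for all }j,\qquad
w_j^\top u\ge y_j-\epsilon_i\quad\text{whenever }y_j>\epsilon_i .
\end{equation}
Algorithm 1 of \cite{lei}, run at the tolerances $\epsilon_i$ used in its analysis,
selects one such solution.

\begin{theorem}[Theorem 4 of \cite{lei}]\label{thm:margin}
Suppose that for each $i$ there is an integer $m_i>n_{i-1}$ such that
\begin{enumerate}
\item[(a)] $\|(W_i)_Iv\|_\infty\ge c\|v\|_\infty$ for all $v$ and all $I$ with
$|I|\ge m_i$;
\item[(b)] at least $m_i$ coordinates of $z_i$ exceed $2\epsilon_i$.
\end{enumerate}
Then the layer-wise LP is feasible at every step, and
$\|\hat z_0-z^*\|_\infty\le(2/c)^d\epsilon$.
\end{theorem}

In \cite{lei}, (a) is assumed to hold with probability $1-e^{-\Omega(n_{i-1})}$. The
widths strictly increase, so the conclusion then holds with probability
$1-e^{-\Omega(k)}$.

\subsection{$\ell_\infty$ Error Bound for Gaussian Weights}

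For Gaussian weights we need to verify neither (a) nor (b).

\begin{theorem}\label{thm:gauss}
Let all weights be independent $\mathcal N(0,1)$, let $n_i\ge2.1\,n_{i-1}$, and fix
$z^*\in\R^k$. With probability $1-e^{-\Omega(k)}$, the following holds for all
$\epsilon\ge0$ and all $e$ with $\|e\|_\infty\le\epsilon$. The layer-wise LP with
$c=1/30$ is feasible at every step, and
$\|\hat z_0-z^*\|_\infty\le(2/c)^d\epsilon=60^d\epsilon$.
\end{theorem}

This is the error bound of \cite[Corollary 1]{lei}, which is stated there for an
unspecified constant $c$, expansion $5$, and $\epsilon$ below a threshold depending on
$z^*$.

\section{Conclusion}

Exact inversion of an expansive random generator rests on a fact about a single neuron:
half of the time, it eliminates an unknown. One induction turns this into the theorem of
Lei et al. A sign symmetry of the neurons gives stability under arbitrary bounded noise
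at the same expansion. We have not revisited the hardness results or the $\ell_1$ bound
of \cite{lei}.

\appendix
\section{Theoretical Analysis}

\subsection{Proof of Exact Recovery}\label{app:exact}

Given an input $a$, say that a list of neurons \emph{fails on} a subspace $V$ if some
nonzero $v\in V$ satisfies $w_j^\top v=0$ for every neuron $j$ that is active at $a$.

\begin{lemma}\label{lem:neuron}
Fix $a\ne0$ and a subspace $V$ of dimension $r$. Then $n\ge0$ independent neurons,
distributed as in Assumption~\ref{as:main}, fail on $V$ with probability at most
$(\frac{11}{10})^r(\frac{21}{22})^n$.
\end{lemma}

\begin{proof}
We use induction on $n$, for all $V$ at once. If $n=0$ the bound is at least $1$, and if
$r=0$ failure is impossible. Otherwise condition on the first neuron. It is active with
probability $\frac12$, since $w_1^\top a+b_1$ is symmetric and has no atoms. Almost surely
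$w_1\not\perp V$, since $w_1^\top v$ has no atoms for a fixed nonzero $v\in V$. If the
neuron is active, the others must fail on $V\cap w_1^\perp$, which has dimension $r-1$. If
not, they must fail on $V$. So the probability is at most
\[
\frac12\Big(\frac{10}{11}+1\Big)\Big(\frac{11}{10}\Big)^{r}\Big(\frac{21}{22}\Big)^{n-1}
=\Big(\frac{11}{10}\Big)^r\Big(\frac{21}{22}\Big)^n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Condition on $z_{i-1}$, which is independent of layer $i$, and consider \eqref{eq:lin}
with $y=z_i$. If $z_{i-1}=0$, the system is homogeneous and elimination returns $0$.
Otherwise $z_{i-1}$ is its only solution unless the layer fails on $\R^{n_{i-1}}$. By
Lemma~\ref{lem:neuron} and $n_i\ge2.1\,n_{i-1}$, this has probability at most
$\rho^{n_{i-1}}\le\rho^{ik}$. Hence, except with probability
$\sum_{i\ge1}\rho^{ik}=\rho^k/(1-\rho^k)$, elimination sends $z_i$ to $z_{i-1}$ for every
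$i$, and so sends $x$ to $z^*$.
\end{proof}

\subsection{Extension to Quantized Weights}

\begin{proof}[Proof of Remark~\ref{rem:discrete}]
For $a,v\ne0$, each of $w_1^\top a+b_1$ and $w_1^\top v$ vanishes with probability at most
$\eta$, as we see by conditioning on everything but one weight with a nonzero
coefficient. By symmetry, the first neuron is both active and not orthogonal to $V$ with
probability at least $p=\frac12-\eta$. In every other case we discard it. For
$\lambda\ge1$, the induction now gives the bound $\lambda^r(1-p+p/\lambda)^n$. The function
$\lambda(1-p+p/\lambda)^{c_0}$ has value $1$ and derivative $1-c_0p<0$ at $\lambda=1$. Its
value at a slightly larger $\lambda$ takes the place of $\rho$.
\end{proof}

\subsection{Proofs of the $\ell_\infty$ Error Bounds}

For both theorems it suffices to show that, for every $i$ and $u$,
\begin{equation}\label{eq:step}
\|\phi_i(u)-z_i\|_\infty\le2\epsilon_i
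\quad\Longrightarrow\quad
\|u-z_{i-1}\|_\infty\le 2\epsilon_i/c=\epsilon_{i-1}.
\end{equation}
Indeed, suppose $\|\hat z_i-z_i\|_\infty\le\epsilon_i$, which is true for $i=d$. The
coordinates of $\hat z_i$ are then at least $-\epsilon_i$, so \eqref{eq:lp} says exactly
that $\|\phi_i(u)-\hat z_i\|_\infty\le\epsilon_i$. Thus $z_{i-1}$ is feasible, and by
\eqref{eq:step} every feasible point is within $\epsilon_{i-1}$ of it. Downward induction
on $i$ gives the error bound $\epsilon_0=(2/c)^d\epsilon$.

\begin{proof}[Proof of Theorem~\ref{thm:margin}]
Let $I$ be the set of coordinates where $z_i$ exceeds $2\epsilon_i$. Under the premise of
\eqref{eq:step}, both $\phi_i(u)$ and $z_i$ are positive on $I$. By (a) and (b),
\[
c\|u-z_{i-1}\|_\infty\le\|(W_i)_I(u-z_{i-1})\|_\infty
=\|(\phi_i(u)-z_i)_I\|_\infty\le2\epsilon_i.\qedhere
\]
\end{proof}

Without a margin, the neurons close to zero give only one-sided constraints. The next
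lemma shows that these are enough.

\begin{lemma}\label{lem:stable}
Let $W\in\R^{n\times k}$ have independent $\mathcal N(0,1)$ entries, with $n\ge2.1k$. Let
$\phi(u)=\relu(Wu)$ and fix $a\in\R^k$. With probability at least $1-n^2e^{-n/2000}$,
\[
\|u-a\|_\infty\le30\,\|\phi(u)-\phi(a)\|_\infty\qquad\text{for all }u\in\R^k.
\]
\end{lemma}

\begin{proof}
For each of the $n+1$ thresholds $\tau=0,|w_1^\top a|,\dots,|w_n^\top a|$, define
\[
S_\tau(v)=\{j:w_j^\top a>\tau\}\cup\{j:|w_j^\top a|\le\tau,\ w_j^\top v>0\},
\qquad L_\tau(v)=\sum_{j\in S_\tau(v)}(w_j^\top v)^2 .
\]
The function $L_\tau$ is a sum of squares and squared positive parts of linear forms. It
is therefore convex, and positively homogeneous of degree two.

\smallskip
\noindent\emph{Reduction to $L_\tau$.}
Given $u$, put $v=u-a$ and $t=\|\phi(u)-\phi(a)\|_\infty$, and let $\tau$ be the largest
threshold not exceeding $t$. If $w_j^\top a>\tau$, then $w_j^\top a>t$, so neuron $j$ is
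active at both $a$ and $u$, and $|w_j^\top v|\le t$. If $|w_j^\top a|\le\tau$, then
$w_j^\top v\le t+\relu(w_j^\top a)-w_j^\top a\le2t$. Hence $L_\tau(v)\le4nt^2$.

It now suffices to show that every $L_\tau$ exceeds $s=n/200$ on each of the $2k$
hyperplanes $\{v_\ell=1\}$ and $\{v_\ell=-1\}$. Homogeneity then gives
$s\|v\|_\infty^2\le4nt^2$, so that $\|v\|_\infty\le\sqrt{800}\,t\le30t$. There are
$2k(n+1)\le n^2$ choices of a threshold index and a hyperplane $H$. We fix one, drop the
subscript $\tau$, and prove $\PP(\inf_HL\le s)\le e^{-n/2000}$.

\smallskip
\noindent\emph{Least squares.}
For a fixed $I\subseteq[n]$ with $|I|\ge k$, let $v_I$ be the almost surely unique
minimizer of $\|W_Iv\|_2^2$ on $H$, and let $R_I$ be the minimum. Up to sign, $W_Iv_I$ is
the projection of column $\ell$ of $W_I$ onto the orthogonal complement of the other $k-1$
columns. Hence $R_I\sim\chi^2_{|I|-k+1}$. Almost surely no $w_j^\top v_I$ vanishes. For
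$j\notin I$ this holds because $w_j$ is independent of $v_I\ne0$. For $j\in I$ it holds
because $W_Iv_I$ is nonzero and has a rotation invariant law.

Let $E_I$ be the event $S(v_I)=I$. On $E_I$ we have $L(v)=\|W_Iv\|_2^2$ near $v_I$. So
$v_I$ is a strict local minimizer of the convex function $L$ on $H$, hence its unique
minimizer, and $\inf_HL=R_I$. This minimizer determines $I$, so the events $E_I$ are
disjoint up to null sets.

\smallskip
\noindent\emph{Flipping signs.}
Replacing $w_j$ by $-w_j$ preserves the law of $W$ and the values of $\tau$, $v_I$ and
$R_I$. It changes $S(v_I)$ by switching the membership of $j$ alone. Exactly one of the
$2^n$ choices of row signs therefore produces $E_I$, and so
$\PP(E_I\cap\{R_I>s\})=2^{-n}\PP(R_I>s)$. Setting $R_I=0$ for $|I|<k$, we obtain
\[
\PP\big(\inf_HL\le s\big)\le1-2^{-n}\sum_{|I|\ge k}\PP(R_I>s)
=2^{-n}\sum_{I\subseteq[n]}\PP(R_I\le s).
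\]
Since $\mathbb E\exp(-0.105\chi^2_r)=1.21^{-r/2}=(\frac{10}{11})^r$, Markov's inequality
gives $\PP(R_I\le s)\le e^{0.105s}(\frac{11}{10})^{k-|I|}$. This bound holds trivially when
$|I|<k$. Summing over $I$, and using $k\le n/2.1$ and $\rho<e^{-1/420}$,
\[
\PP\big(\inf_HL\le s\big)
\le e^{0.105s}\Big(\frac{11}{10}\Big)^k\Big(\frac{21}{22}\Big)^n
\le e^{0.105s}\rho^{n/2.1}
\le e^{0.000525n-n/882}\le e^{-n/2000}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Apply Lemma~\ref{lem:stable} to $W_i$, conditionally on $a=z_{i-1}$. It gives
\eqref{eq:step} with $c=1/30$, for all $\epsilon$ at once. The widths $n_1,\dots,n_d$ are
distinct and exceed $2k$, so the total failure probability is at most
$\sum_{m>2k}m^2e^{-m/2000}=e^{-\Omega(k)}$.
\end{proof}

\end{document}
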